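# A short proof of the oracle complexity bound and local quadratic convergence of the generalized Levenberg–Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marumo, Okuno, and Takeda designed a generalized Levenberg–Marquardt (LM) method whose damping parameter is proportional to the square root of the objective gap. They showed that it has an oracle complexity bound and converges locally quadratically. The oracle bound is delicate because the subproblems become ill-conditioned as the gap closes.

We give a short, self-contained proof of these results for the same algorithm under the same assumptions. Every step that fails to reach an $\varepsilon$-stationary point lowers the square root of the gap by a fixed amount. This bounds the number of iterations, and one integral then bounds the number of oracle calls. The argument also removes a logarithmic factor from the oracle bound and enlarges the range of local linear convergence.

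## 1 Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb R^d}\ \bigl\{F(x):=g(x)+h(c(x))\bigr\},\tag{1.1}$$

where $g$ is convex, $h$ is convex and smooth, and $c:\mathbb R^d\to\mathbb R^n$ is smooth. At an iterate $x_k$, the generalized LM (or prox-linear) method chooses $\mu>0$ and approximately solves

$$\min_{x\in\mathbb R^d}\ \Bigl\{\bar F(x):=g(x)+h\bigl(c(x_k)+\nabla c(x_k)(x-x_k)\bigr)+\frac\mu2\|x-x_k\|^2\Bigr\}.\tag{1.2}$$

Its *iteration complexity* counts the steps taken before an $\varepsilon$-stationary point appears. Its *oracle complexity* counts evaluations of $c$, $h$, $\nabla h$, the proximal map of $g$, and products with $\nabla c$ or $\nabla c^\top$.

Let $g^*$ and $h^*$ be known lower bounds on $g$ and $h$, and put

$$\Delta_k:=F(x_k)-g^*-h^*,\qquad F^*:=\inf F.$$

Marumo, Okuno, and Takeda [6] take $\mu$ proportional to $\sqrt{\Delta_k}$ and solve (1.2) by an accelerated method. With a suitable proportionality constant, their main theorem [6, Theorem 4.1] bounds the two complexities by

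$$O\Bigl(\frac{L_c\sqrt{L_h\Delta_0}}{\varepsilon^2}(F(x_0)-F^*)\Bigr)\quad\text{and}\quad O\Bigl(\frac{L_c\sqrt{L_h\Delta_0}}{\varepsilon^2}(F(x_0)-F^*)(1+\sqrt\kappa\log\kappa)\Bigr).\tag{1.3}$$

Here $L_c$ and $L_h$ are Lipschitz constants of $\nabla c$ and $\nabla h$, the number $\sigma$ bounds the Jacobians, and $\kappa:=1+\sqrt{L_h}\,\sigma^2/(L_c\sqrt{\Delta_0})$.

The number $\kappa$ describes the conditioning of the *first* subproblem, and later subproblems can be arbitrarily worse. The task is to explain why they do not raise the average cost.

### Our contribution

We organize the analysis around $s_k:=\sqrt{\Delta_k}$.

- **Iteration complexity.** Until an $\varepsilon$-stationary point is reached, $s_k$ falls by a fixed amount of order $\varepsilon^2$ per step (Lemma 4.1). This gives an explicit bound for every $\varepsilon>0$.
- **Oracle complexity.** The cost bound for step $k$ is at most $(s_0/s_k)^{3/4}$ times that for step $0$. The $s_k$ are uniformly separated and $s^{-3/4}$ is integrable at zero, so this growth costs only a factor of $4$ in total (Theorem 4.1).
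- **Local convergence.** The same estimates and the monotonicity of $\partial g$ give all the local rates in [6] (Theorem 5.1).

**Paper organization.** Section 2 relates the proof to earlier ones. Section 3 recalls the method and analyzes one subproblem. Section 4 proves the main theorem, Section 5 treats local convergence, and Section 6 concludes. The appendices contain the standard analysis of the inner solver and an example.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The symbol $O(\cdot)$ hides factors depending only on the algorithmic constants $\theta,\alpha,\bar\alpha,\bar\beta$ introduced below. The relation $X\lesssim Y$ means $X\le CY$, where $C$ may also depend on $L_c,L_h,\sigma,\Delta_0,\rho_{\min}$, but not on $k$ or $\varepsilon$.

## 2 Comparison with existing analyses

### 2.1 Analyses for least squares

For $g=0$, $h=\frac12\|\cdot\|^2$, and $g^*=h^*=0$, the quantity $s_k$ is a multiple of the residual norm $\|c(x_k)\|$. Measuring progress by this unsquared norm is an idea of Nesterov [8]. Damping proportional to it appears in [5] and in Nesterov's method of three squares. Yudin and Gasnikov [11] describe the latter method and bound its number of linearizations by telescoping the residual norm. The residual norm is also used in the parameter-free analysis of [7]. Local quadratic convergence under an error bound goes back to Yamashita and Fukushima [10].

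### 2.2 Analyses for convex $h$

Drusvyatskiy and Paquette [4] obtain an oracle bound with an accelerated inner solver when $h$ is also Lipschitz continuous. Their damping is constant, so one cost bound serves for all subproblems.

For vanishing damping, the only proof of (1.3) that we know is the original one [6]. It sorts the iterations into two classes, according to which term dominates a stationarity estimate. It then bounds the size and the cost of each class separately, using Jensen's inequality and three calculus properties of $1+\sqrt z\log z$. A second stationarity estimate, with a cubic term, handles the last iteration.

### 2.3 Our proof in comparison with previous work

We replace the two classes and their four bounds by one decrement inequality and one integral. Jensen's inequality and the cubic estimate are not needed. The descent lemma also becomes shorter: we use convexity of $h$ at the new point, so no quartic terms arise. No lemma of [6] is assumed, and we prove the accelerated rate that [6] imports from [2].

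The conclusions are slightly stronger.

| | Marumo et al. [6] | This paper |
|---|---|---|
| Cost of outer backtracking | factor $1+\log(L_c\sqrt{L_h}/\rho_{\min})$ | lower-order term |
| Lower-order oracle term | $\varepsilon^{-3/2}\log\varepsilon^{-1}$ | $\varepsilon^{-1}\log\varepsilon^{-1}$ |
| Threshold on $\lim\Delta_k$ for a linear rate (Section 5) | at most $\gamma^2/(32L_c^2L_h)$ | $\gamma^2/(2L_c^2L_h)$ |

Several ingredients are borrowed. From [6] come the algorithms, estimate (4.1), the use of the first inner iterate when the gap is tiny, and the plan of deriving superlinear rates from a bound on the step length. The potential function in Appendix A is the standard one [2]. Passing from growth to a bound on subgradients is familiar from [3], and deducing a linear rate from such a bound is the usual Łojasiewicz argument [1].

## 3 The generalized Levenberg–Marquardt method

### 3.1 Notations

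Let $H:=h\circ c$ and $J_k:=\nabla c(x_k)$. Let $\bar H$ be the smooth part of (1.2), so that $\bar F=g+\bar H$. For $x\in\operatorname{dom}g$, define

$$s(x):=\sqrt{F(x)-g^*-h^*},\qquad \omega(x):=\min_{p\in\partial g(x)}\|p+\nabla H(x)\|,$$

with $\min\emptyset=+\infty$. Thus $s_k=s(x_k)$. A point is *$\varepsilon$-stationary* if $\omega(x)\le\varepsilon$. For a fixed $\theta\in(0,1)$, the admissible approximate solutions of (1.2) form the set

$$S_{k,\mu}:=\bigl\{x\ \big|\ \|p+\nabla\bar H(x)\|\le\theta\mu\|x-x_k\|\text{ for some }p\in\partial g(x)\bigr\}.$$

### 3.2 Assumptions on problem (1.1)

The following assumptions, those of [6], are in force throughout.

**Assumption 1.** *The function $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed, and convex, and $g\ge g^*$. The function $h:\mathbb R^n\to\mathbb R$ is convex, $h\ge h^*$, and $\nabla h$ is $L_h$-Lipschitz. The Jacobian $\nabla c$ is $L_c$-Lipschitz on $\operatorname{dom}g$. Here $g^*,h^*\in\mathbb R$ and $L_c,L_h>0$.*

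**Assumption 2.** *There is $\sigma>0$ such that $\|J_k\|\le\sigma$ at all iterates of Algorithm 1 below.*

Put $\ell:=L_c\sqrt{2L_h}$. For $x\in\operatorname{dom}g$, $u=x-x_k$, and $y\in\mathbb R^n$, we have

$$\|\nabla h(c(x))\|\le\sqrt{2L_h}\,s(x),\tag{3.1}$$

$$\|c(x)-c(x_k)-J_ku\|\le\tfrac{L_c}2\|u\|^2,\tag{3.2}$$

$$\|\nabla H(x)-J_k^\top\nabla h(y)\|\le L_c\|u\|\,\|\nabla h(c(x))\|+L_h\sigma\|c(x)-y\|.\tag{3.3}$$

Inequality (3.1) follows from $g\ge g^*$ and $h^*\le h(y-\nabla h(y)/L_h)\le h(y)-\|\nabla h(y)\|^2/(2L_h)$. Inequality (3.2) is Taylor's estimate. For (3.3), add and subtract $J_k^\top\nabla h(c(x))$.

### 3.3 Algorithm

> **Algorithm 1** (generalized LM method [6]). Choose $x_0\in\operatorname{dom}g$, $\rho_{\min}>0$, and $\alpha>1$. Set $\rho=\rho_{\min}$. For $k=0,1,\dots$:
>
> 1. Set $\mu=\rho s_k$ and find $x\in S_{k,\mu}$.
> 2. If $F(x)>F(x_k)-\frac{1-\theta}2\mu\|x-x_k\|^2$, reject $x$, replace $\rho$ by $\alpha\rho$, and return to Step 1.
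> 3. Set $x_{k+1}=x$ and $\rho_k=\rho$.

If $s_k=0$, then $x_k$ is a global minimizer and $\omega(x_k)=0$. We then stop and regard the sequence as constant. Statements about iteration $k$ therefore assume $s_k>0$.

For $x\in S_{k,\mu}$, write $u:=x-x_k$ and $w:=c(x_k)+J_ku$. By definition there are $p\in\partial g(x)$ and $e\in\mathbb R^d$ with

$$p+J_k^\top\nabla h(w)=e-\mu u,\qquad\|e\|\le\theta\mu\|u\|.\tag{3.4}$$

**Lemma 3.1.** *If $\rho\ge\ell/(1-\theta)$, then Step 2 accepts every $x\in S_{k,\mu}$.*

*Proof.* Let $s:=s(x)$ and $a:=(1-\theta)\mu\|u\|^2$, so that $a\ge\ell s_k\|u\|^2$. Convexity of $g$ and $h$ gives

$$\begin{aligned}
g(x)+h(w)-F(x_k)&\le\langle e-\mu u,u\rangle\le-a&&\text{(by (3.4))},\\
h(c(x))-h(w)&\le\langle\nabla h(c(x)),c(x)-w\rangle\le\frac\ell2s\|u\|^2\le\frac{as}{2s_k}&&\text{(by (3.1), (3.2))}.
\end{aligned}$$

The first line implies $a\le s_k^2$. The sum of the two lines is

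$$s^2-s_k^2\le-\frac a2+\frac a{2s_k}(s-s_k).$$

Since $a/(2s_k)<s+s_k$, this rules out $s>s_k$. Hence $F(x)-F(x_k)=s^2-s_k^2\le-a/2$. ∎

Consequently the number of rejections in the entire run is $\lesssim1$, and $\rho_{\min}\le\rho\le\rho_{\max}$ always holds. Here $\rho_{\max}:=\alpha\ell/(1-\theta)$ if $\rho_{\min}<\ell/(1-\theta)$, and $\rho_{\max}:=\rho_{\min}$ otherwise.

### 3.4 Accelerated method for subproblem

The function $\bar H$ is $\mu$-strongly convex, and $\nabla\bar H$ is Lipschitz with constant $\bar L:=\mu+L_h\sigma^2$. We state the inner solver of [6] with its weights defined by the quadratic equation that they solve. Write $\operatorname{prox}_{g/\eta}(y)$ for the minimizer of $g+\frac\eta2\|\cdot-y\|^2$.

> **Algorithm 2** (accelerated proximal gradient [2, 6]). Fix $0<\bar\beta<1<\bar\alpha$. Set $\bar x_0=z_0=x_k$, $b_0=0$, and $\eta=\bar\alpha\mu$. Write $\Gamma_t:=1+\mu b_t$. For $t=0,1,\dots$:
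>
> 1. Set $b_{t+1}=b_t+a$, where $a>0$ solves $\eta a^2=b_{t+1}\Gamma_{t+1}$. Compute
> $$y_t=\frac{b_t\Gamma_{t+1}\bar x_t+a\Gamma_tz_t}{b_t\Gamma_{t+1}+a\Gamma_t},\qquad\bar x_{t+1}=\operatorname{prox}_{g/\eta}\bigl(y_t-\nabla\bar H(y_t)/\eta\bigr).$$
> 2. If $\bar H(\bar x_{t+1})>\bar H(y_t)+\langle\nabla\bar H(y_t),\bar x_{t+1}-y_t\rangle+\frac\eta2\|\bar x_{t+1}-y_t\|^2$, replace $\eta$ by $\bar\alpha\eta$ and return to Step 1.
> 3. Set $p=-\nabla\bar H(y_t)-\eta(\bar x_{t+1}-y_t)$. If $\|p+\nabla\bar H(\bar x_{t+1})\|\le\theta\mu\|\bar x_{t+1}-x_k\|$, output $\bar x_{t+1}$.
> 4. Set $z_{t+1}=\bigl(\Gamma_tz_t+\mu ay_t+\eta a(\bar x_{t+1}-y_t)\bigr)/\Gamma_{t+1}$, and replace $\eta$ by $\bar\beta\eta$.

We call each pass through Step 1 a *trial*, and say that it is *accepted* if it survives Step 2. A trial costs $O(1)$ oracle calls. If $\eta\le\mu$, a case not discussed in [6], no positive $a$ exists and the trial counts as rejected.

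In every trial, the vector $p$ defined in Step 3 lies in $\partial g(\bar x_{t+1})$. Hence the output belongs to $S_{k,\mu}$. Trials with $\eta\ge\bar L$ are accepted, so $\eta\le\bar\alpha\bar L$ throughout.

We measure cost by the increasing function

$$P(z):=\sqrt z\,(4+\log z)=O(1+\sqrt z\log z),\qquad z\ge1.$$

The constant $4$ is chosen so that $1+\frac14\log\lambda\le\lambda^{1/4}$ yields

$$P(\lambda z)\le\lambda^{3/4}P(z)\qquad(\lambda,z\ge1).\tag{3.5}$$

**Proposition 3.1 (Oracle complexity of Algorithm 2).** *Algorithm 2 stops after $O(P(\bar L/\mu))$ oracle calls.*

*Proof.* See Appendix A. ∎

## 4 Iteration and oracle complexity

### 4.1 Notation

Let $u_k:=x_{k+1}-x_k$, and define

$$A:=\frac{32}{1-\theta}\Bigl(\rho_{\max}+\frac{L_c^2L_h}{\rho_{\min}}\Bigr),\qquad B:=\frac{4L_cL_h\sigma}{(1-\theta)\rho_{\min}},\qquad\kappa_k:=1+\frac{L_h\sigma^2}{\rho_{\min}s_k}.$$

Every subproblem in iteration $k$ has $\bar L/\mu\le\kappa_k$. We assume $F(x_0)>F^*$, since otherwise $x_0$ is already stationary.

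### 4.2 Convergence and complexity results

The first lemma provides the fixed decrement.

**Lemma 4.1.** *For every $k$,*

$$\omega(x_{k+1})\le(2\rho_k+\ell)s_k\|u_k\|+\frac{L_cL_h\sigma}2\|u_k\|^2,\tag{4.1}$$

$$\omega(x_{k+1})\le\sqrt{A\Delta_0(s_k-s_{k+1})}+\frac B2(s_k-s_{k+1}).\tag{4.2}$$

*In particular, $\omega(x_k)\to0$, and*

$$\omega(x_{k+1})>\varepsilon\quad\Longrightarrow\quad s_k-s_{k+1}\ge\nu:=\frac{\varepsilon^2}{A\Delta_0+B\varepsilon}.\tag{4.3}$$

*Proof.* Relation (3.4) at $x=x_{k+1}$ gives

$$\omega(x_{k+1})\le2\rho_ks_k\|u_k\|+\|\nabla H(x_{k+1})-J_k^\top\nabla h(w)\|.$$

Bounding the last term by (3.1)–(3.3) and $s_{k+1}\le s_k$ proves (4.1). The acceptance test gives

$$\|u_k\|^2\le\frac{2(s_k^2-s_{k+1}^2)}{(1-\theta)\rho_ks_k}\le\frac{4(s_k-s_{k+1})}{(1-\theta)\rho_k}.$$

Substituting this into (4.1), with $s_k\le s_0$ and $(2\rho_k+\ell)^2\le8(\rho_k^2+L_c^2L_h)$, proves (4.2). The sequence $(s_k)$ is nonincreasing and nonnegative, so $\omega(x_k)\to0$. Finally, (4.3) follows from (4.2) and $\sqrt X\le\varepsilon/2+X/(2\varepsilon)$. ∎

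When $s_k$ is extremely small, solving the subproblem to completion may be too expensive. In that case the first line search already produces a nearly stationary point.

**Lemma 4.2.** *There is a constant $M$ with $1\le M\lesssim1$ and the following property. Let $0<\zeta\le1$ and $s_k\le\zeta^2$. In a call of Algorithm 2 at iteration $k$, let $\bar x_1$ be the point computed in the $j$-th trial for $t=0$. If this trial is accepted, or if $\bar\alpha^{-j}\le\zeta$, then $\omega(\bar x_1)\le M\zeta$.*

*Proof.* Here $y_0=x_k$, $\nabla\bar H(x_k)=\nabla H(x_k)$, and $\bar\alpha^j\rho_{\min}s_k\le\eta\le\bar\alpha\bar L\lesssim1$. Let $u:=\bar x_1-x_k$. Since $-\nabla H(x_k)-\eta u\in\partial g(\bar x_1)$,

$$\eta\|u\|^2\le g(x_k)-g(\bar x_1)-\langle\nabla H(x_k),u\rangle.\tag{4.4}$$

If the trial is accepted, (4.4) and Step 2 give $\frac\eta2\|u\|^2\le F(x_k)-\bar F(\bar x_1)\le s_k^2$. Hence $\|u\|^2\lesssim s_k\le\zeta^2$.

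If $\bar\alpha^{-j}\le\zeta$, use (3.1) to bound the right side of (4.4) by $s_k^2+\sqrt{2L_h}\,\sigma s_k\|u\|$. Dividing by $\eta$ gives $\|u\|^2\lesssim\zeta^2+\zeta\|u\|$.

In both cases $\|u\|\lesssim\zeta$. Then $\|c(\bar x_1)-c(x_k)\|\lesssim\zeta$ by (3.2), and so $\|\nabla h(c(\bar x_1))\|\lesssim1$. Inequality (3.3) with $y=c(x_k)$ now yields

$$\omega(\bar x_1)\le\eta\|u\|+\|\nabla H(\bar x_1)-\nabla H(x_k)\|\lesssim\zeta.\qquad∎$$

We can now prove the main theorem.

**Theorem 4.1 (Iteration and oracle complexity).** *Under Assumptions 1 and 2, let*

$$T:=(F(x_0)-F^*)\Bigl(\frac{A\sqrt{\Delta_0}}{\varepsilon^2}+\frac B{\sqrt{\Delta_0}\,\varepsilon}\Bigr).$$

*(a) For every $\varepsilon>0$, Algorithm 1 has $\omega(x_N)\le\varepsilon$ for some $N\le1+T$, however the points of $S_{k,\mu}$ are chosen.*

*(b) For $0<\varepsilon\le1/2$, Algorithm 1 with Algorithm 2 computes an $\varepsilon$-stationary point within $O(P(\kappa_0)T)+R$ oracle calls, where $R\lesssim\varepsilon^{-1}\log\varepsilon^{-1}$. This point is one of the values $\bar x_t$ computed by Algorithm 2, trial values included.*

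*Hence, for sufficiently small $\varepsilon$, the iteration complexity is*

$$O\Bigl(\frac{\sqrt{\Delta_0}}{\varepsilon^2}(F(x_0)-F^*)\Bigl(\rho_{\max}+\frac{L_c^2L_h}{\rho_{\min}}\Bigr)\Bigr),$$

*and the oracle complexity obeys this bound multiplied by $1+\sqrt{\kappa_0}\log\kappa_0$. For $\rho_{\min}=\Theta(L_c\sqrt{L_h})$, these are the bounds (1.3).*

*Proof.* Let $N$ be the first index with $\omega(x_N)\le\varepsilon$. It exists by Lemma 4.1, and we may assume $N\ge1$. By (4.3), $s_k-s_{k+1}\ge\nu$ for $k\le N-2$. Therefore

$$(N-1)\nu\le s_0-s_{N-1}\le\frac{s_0^2-s_{N-1}^2}{s_0}\le\frac{F(x_0)-F^*}{s_0}=\nu T,\tag{4.5}$$

which proves (a).

For (b), first consider the calls of Algorithm 2 that produce $x_1,\dots,x_{N-1}$. Since $\kappa_k\le(s_0/s_k)\kappa_0$, we have

$$\begin{aligned}
\sum_{k=0}^{N-2}\frac{P(\kappa_k)}{P(\kappa_0)}
&\le\sum_{k=0}^{N-2}\Bigl(\frac{s_0}{s_k}\Bigr)^{3/4}\frac{s_k-s_{k+1}}\nu&&\text{(by (3.5), (4.3))}\\
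&\le\frac1\nu\int_{s_{N-1}}^{s_0}\Bigl(\frac{s_0}s\Bigr)^{3/4}ds=\frac4\nu\bigl(s_0-s_0^{3/4}s_{N-1}^{1/4}\bigr)\le4T&&\text{(by $s_{N-1}\le s_0$, (4.5))}.
\end{aligned}$$

By Proposition 3.1, these calls cost $O(P(\kappa_0)T)$ in total.

The remaining calls are those rejected by Algorithm 1 and the one that produces $x_N$. Their number is $\lesssim1$ by Lemma 3.1. Put $\zeta:=\varepsilon/M$. If such a call has $s_k>\zeta^2$, then $\kappa_k\lesssim\varepsilon^{-2}$, and its cost is $\lesssim\varepsilon^{-1}\log\varepsilon^{-1}$. If it has $s_k\le\zeta^2$, then Lemma 4.2 supplies an $\varepsilon$-stationary point within $\lceil\log_{\bar\alpha}\zeta^{-1}\rceil$ trials, and we stop counting there. This proves (b).

For small $\varepsilon$, the terms of order $\varepsilon^{-2}$ dominate. If $\rho_{\min}=\Theta(L_c\sqrt{L_h})$, then $\rho_{\max}=\Theta(L_c\sqrt{L_h})$ and $\kappa_0=\Theta(\kappa)$, which gives (1.3). ∎

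**Remark 4.1.** When the gap is tiny, the proof in [6] takes the accepted value of $\bar x_1$ and does not charge for the line search that finds it. Under that accounting, our proof also delivers an accepted point, because Lemma 4.2 covers the accepted trial. Theorem 4.1 charges for every trial. Appendix B shows that trial values must then be allowed as answers.

## 5 Local convergence under Hölderian growth condition

### 5.1 Notation and assumptions

Let $F_\infty:=\lim F(x_k)$, $\Delta_\infty:=\lim\Delta_k$, and $\delta_k:=F(x_k)-F_\infty$, so that $s_k^2=\delta_k+\Delta_\infty$. Define

$$X^*:=\{x\in\operatorname{dom}g\mid\omega(x)=0,\ F(x)\le F_\infty\},\qquad D_k:=\operatorname{dist}(x_k,X^*).$$

The set $X^*$ is closed because $\partial g$ has a closed graph and $F$ is lower semicontinuous.

**Assumption 3.** *The set $X^*$ is nonempty, and there are $1\le r<3$ and $\gamma>0$ such that $\frac\gamma rD_k^r\le\delta_k$ for all large $k$.*

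In this section, $\lesssim$ denotes an inequality valid for all large $k$ with a constant independent of $k$. Convergence *with order $q$* means $\delta_{k+1}\lesssim\delta_k^q$. For a given $k$, we write $x^*$ for a point of $X^*$ nearest to $x_k$, and put

$$v:=x^*-x_k,\qquad\xi:=c(x^*)-c(x_k)-J_kv.$$

By (3.2), $\|\xi\|\le L_cD_k^2/2$.

### 5.2 Convergence results

We use the cocoercivity of the gradient of a convex $L_h$-smooth function [9, Theorem 2.1.5]:

$$\langle\nabla h(y)-\nabla h(y'),y-y'\rangle\ge\|\nabla h(y)-\nabla h(y')\|^2/L_h.$$

**Lemma 5.1.** *Under Assumption 3, $\|u_k\|\lesssim D_k$.*

*Proof.* Use the notation of (3.4) with $x=x_{k+1}$, and let $\lambda:=\nabla h(c(x^*))$. Since $-\nabla c(x^*)^\top\lambda\in\partial g(x^*)$, monotonicity of $\partial g$ gives

$$0\le\langle e-\mu u,u-v\rangle+\langle\lambda,(\nabla c(x^*)-J_k)(u-v)\rangle-\langle\nabla h(w)-\lambda,\ w-c(x^*)+\xi\rangle.$$

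We have $\|\lambda\|\le\sqrt{2L_h}\,s_k$ by (3.1) and $F(x^*)\le F(x_k)$. With $G:=\|\nabla h(w)-\lambda\|$, cocoercivity bounds the last term, including its sign, by $-G^2/L_h+G\|\xi\|\le L_h\|\xi\|^2/4$. Hence

$$(1-\theta)\mu\|u\|^2\le2\mu\|u\|D_k+\ell s_kD_k(\|u\|+D_k)+\frac{L_c^2L_h}{16}D_k^4.$$

Assumption 3 and $r<4$ give $D_k^2\lesssim\delta_k^{2/r}\lesssim\sqrt{\delta_k}\le s_k$. Dividing by $\mu\ge\rho_{\min}s_k$ therefore yields $\|u\|^2\lesssim\|u\|D_k+D_k^2$, and the claim follows. ∎

The next theorem contains [6, Theorems 5.1 and 5.2].

**Theorem 5.1 (Order of local convergence).** *Under Assumptions 1–3, the following hold.*

*(a) If $r=1$, then $\delta_k=0$ for some $k$.*

*(b) If $1<r<2$ and $\Delta_\infty=0$, the order is $\frac{r+2}{2(r-1)}$.*

*(c) If $1<r<2$ and $\Delta_\infty>0$, the order is $\frac1{r-1}$.*

*(d) If $2\le r<3$ and $\Delta_\infty=0$, the order is $\frac2{r-1}$. In particular, convergence is quadratic for $r=2$.*

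*(e) If $r=2$ and $0<\Delta_\infty<\gamma^2/(2L_c^2L_h)$, there is $q<1$ such that $\delta_{k+1}\le q\delta_k$ for all large $k$.*

*In each case $(x_k)$ converges to a point of $X^*$.*

*Proof.* If some $\delta_k$ vanishes, the acceptance test makes the sequence constant from then on, and all claims hold. So suppose that $\delta_k>0$ for every $k$.

Let $p\in\partial g(x_k)$ attain $\omega(x_k)$. Convexity of $g$ and $h$, together with (3.1), gives

$$\delta_k\le F(x_k)-F(x^*)\le-\langle p+\nabla H(x_k),v\rangle-\langle\nabla h(c(x_k)),\xi\rangle\le\omega(x_k)D_k+\frac\ell2s_kD_k^2.$$

Now use $D_k\le(r\delta_k/\gamma)^{1/r}$. In cases (a)–(d), the last term is $o(\delta_k)$. In case (e), it is at most $(\ell s_k/\gamma)\delta_k$, and $\lim\ell s_k/\gamma<1$. In every case it can be absorbed into the left side, so

$$\delta_k^{1-1/r}\lesssim\omega(x_k).\tag{5.1}$$

For $r=1$, this contradicts $\omega(x_k)\to0$, which proves (a).

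Combining (5.1), (4.1), and Lemma 5.1 gives

$$\delta_{k+1}^{1-1/r}\lesssim\sqrt{\delta_k+\Delta_\infty}\;\delta_k^{1/r}+\delta_k^{2/r}.$$

The dominant exponent on the right is $\frac12+\frac1r$ in (b), $\frac1r$ in (c), and $\frac2r$ in (d). Division by $1-\frac1r$ gives the stated orders.

In case (e), inequalities (5.1) and (4.2) give

$$\delta_{k+1}\lesssim\omega(x_{k+1})^2\lesssim s_k-s_{k+1}\le(\delta_k-\delta_{k+1})/\sqrt{\Delta_\infty}.$$

Thus $\delta_{k+1}\le C(\delta_k-\delta_{k+1})$ for some $C$, and we may take $q=C/(1+C)$.

Finally, $\delta_k$ decays at least geometrically and $\|u_k\|\lesssim\delta_k^{1/r}$. Hence $\sum\|u_k\|<\infty$ and $(x_k)$ converges. Its limit lies in $X^*$ because $D_k\to0$. ∎

## 6 Conclusion

The complexity theorem of Marumo, Okuno, and Takeda rests on two facts. The square root of the gap decreases by a fixed amount per step, and the cost of a step is bounded by an integrable function of that square root. The summation uses the accelerated rate only through the exponent $3/4$ in (3.5), and any exponent below $1$ would serve. This is why the damping can vanish fast enough for quadratic convergence without changing the leading term of the oracle bound.

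## Appendix A. Proof of Proposition 3.1

Let $\bar x^*$ minimize $\bar F$. We first show that

$$E_t:=b_t\bigl(\bar F(\bar x_t)-\bar F(\bar x^*)\bigr)+\frac{\Gamma_t}2\|z_t-\bar x^*\|^2$$

is nonincreasing. Consider the accepted trial at step $t$, and define $z_{t+1}$ by Step 4 even if the algorithm stops. Move the origin to $y_t$ and write $x':=\bar x_{t+1}$. The updates become

$$a\Gamma_tz_t=-b_t\Gamma_{t+1}\bar x_t,\qquad\Gamma_{t+1}z_{t+1}=\Gamma_tz_t+\eta ax',\qquad\eta a^2=b_{t+1}\Gamma_{t+1}.\tag{A.1}$$

Add the strong convexity inequality for $\bar H$ at $y_t$, the subgradient inequality for $p\in\partial g(x')$, and the acceptance inequality. For every $v$, this gives

$$\bar F(v)-\bar F(x')\ge\frac\eta2\|x'\|^2-\eta\langle x',v\rangle+\frac\mu2\|v\|^2.\tag{A.2}$$

Expanding the squares with (A.1), we obtain

$$\begin{aligned}
&\frac{\Gamma_{t+1}}2\|z_{t+1}-\bar x^*\|^2-\frac{\Gamma_t}2\|z_t-\bar x^*\|^2\\
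&\quad=\frac{\eta b_{t+1}}2\|x'\|^2-\eta\langle x',b_t\bar x_t+a\bar x^*\rangle+\frac{\mu a}2\|\bar x^*\|^2-\frac{\mu a\Gamma_t}{2\Gamma_{t+1}}\|z_t\|^2\\
&\quad\le b_t\bar F(\bar x_t)+a\bar F(\bar x^*)-b_{t+1}\bar F(x').
\end{aligned}$$

The last step uses (A.2) at $v=\bar x_t$ and $v=\bar x^*$, with weights $b_t$ and $a$. This is the inequality $E_{t+1}\le E_t$.

Let $Q:=\bar\alpha\bar L/\mu$, so that $\eta\le Q\mu$. Then $b_1=1/(\eta-\mu)\ge1/(Q\mu)$. Moreover, $\eta a^2\ge\mu b_{t+1}^2$ gives $b_t\le(1-Q^{-1/2})b_{t+1}$. Hence $\mu b_t\ge Q^{-1}\exp((t-1)/\sqrt Q)$, and

$$\chi:=(\mu b_t)^{-1/2}\le\frac\theta{5Q}\qquad\text{once}\quad t\ge1+\sqrt Q\log(25Q^3/\theta^2).$$

Suppose that the algorithm reaches such a $t$, and put $D:=\|x_k-\bar x^*\|$. By $E_{t+1}\le E_t\le E_0=D^2/2$ and strong convexity, the points $\bar x_t$, $z_t$, and $\bar x_{t+1}$ lie within $\chi D$ of $\bar x^*$. So does the convex combination $y_t$. Therefore

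$$\|p+\nabla\bar H(\bar x_{t+1})\|\le(\bar L+\eta)\|\bar x_{t+1}-y_t\|\le4Q\mu\chi D\le\tfrac45\theta\mu D\le\theta\mu\|\bar x_{t+1}-x_k\|,$$

where the last step uses $\chi\le1/5$. The algorithm thus stops after $O(P(\bar L/\mu))$ accepted trials.

After $t$ completed steps and $j$ rejections, $\eta=\bar\alpha^{j+1}\bar\beta^t\mu\le\bar\alpha\bar L$. Hence $j\le\log_{\bar\alpha}(\bar L/\mu)+t\log_{\bar\alpha}(1/\bar\beta)$, so the rejected trials obey the same bound. ∎

## Appendix B. Example for Remark 4.1

This example is not used in the proofs. It shows that no $\varepsilon^{-2}$ bound can hold if every trial is charged but only accepted points may be returned.

Take $d=n=1$, $c(x)=x$, $h(y)=y^2/2$, $g^*=h^*=0$, and $\rho_{\min}=1$. Since $L_c$ may be taken arbitrarily small, Lemma 3.1 shows that $\rho$ stays equal to $1$. Define

$$\tau_k:=\exp(-p_k^{-3}),\qquad p_{k+1}:=\tau_k^2/2.$$

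Choose $p_0\in(0,1/2]$ so small that both sequences decrease to zero and $\tau_k\le p_k/(5\bar\alpha)$ for all $k$. Let $g=+\infty$ on $(-\infty,0)$. On $[0,\infty)$, let $g$ be the continuous convex function with $g(0)=0$, slope $p_k$ on $(\tau_{k+1},\tau_k)$, and slope $p_0$ beyond $\tau_0$. Then $\omega(\tau_k)=p_k+\tau_k$. Start from $x_0=\tau_0$.

Suppose that $x_k=\tau_k$. Then $\tau_k/\sqrt2\le\mu\le\sqrt{\tau_k}\le1$. Since $\bar H''=1+\mu$ and $x_k$ is not stationary, a trial for $t=0$ is accepted exactly when $\eta\ge1+\mu$. For $1+\mu\le\eta\le\bar\alpha(1+\mu)$, the bound $\tau_{k+1}\le\tau_k^2/10$ gives

$$p_{k+1}\le\mu\tau_k-2\tau_{k+1}\le\eta(\tau_k-\tau_{k+1})-\tau_k\le2\bar\alpha\tau_k\le p_k.$$

Because $\partial g(\tau_{k+1})=[p_{k+1},p_k]$, the accepted point is $\bar x_1=\tau_{k+1}$. The case $\eta=1+\mu$ shows that this point solves (1.2) exactly. Also $z_1=\bar x_1$, so Algorithm 2 either stops at once or repeats this point and stops.

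The accepted points are therefore exactly the $\tau_k$. For $\varepsilon=p_k$, none of $\tau_0,\dots,\tau_k$ is $\varepsilon$-stationary. Accepting $\tau_{k+1}$ takes at least $\log_{\bar\alpha}(1/\mu)\ge\varepsilon^{-3}/(2\log\bar\alpha)$ trials.
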